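# Learning Elementary Formal Systems with Unboundedly Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *hereditary elementary formal system* (HEFS) is a logic program over strings in which every argument in the body of a clause is a substring of an argument in its head. The known polynomial-time query algorithms for the HEFS hierarchy assume a constant bound on the variable occurrences in a head. The present paper determines exactly how far this assumption can be relaxed in learning from entailment. The *repetition index* of a clause is the largest $h$ such that $h$ variables each occur at least $h$ times in its head. We show that terminating HEFSs of bounded arity and bounded repetition index are polynomial-time learnable with equivalence and entailment membership queries. The numbers of clauses, variables and body atoms are all unbounded, and no dependency query is used. Conversely, the running time must be exponential in the index, even for a single pattern. Thus *every* nontrivial downward closed restriction on the multiplicities of variables gives a learnable class of terminating HEFSs, while the unrestricted class is not learnable. We also find the boundary without termination. It is unchanged for unary predicates. For each arity bound of two or more, a class is learnable if and only if the number of distinct variables in a clause is bounded. The lower bounds are unconditional, and the hard classes are also as hard to predict as DNF formulas.

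## 1 Introduction

Smullyan's *elementary formal systems* (EFSs) [24] were developed into a framework for language learning by Arikawa, Shinohara and Yamamoto [7]. Miyano *et al.* [17] singled out the hereditary EFSs, which define exactly the polynomial-time languages [12]. They arranged these systems in the hierarchy HEFS$(m,k,t,r)$. The parameters bound the number of clauses, the variable occurrences in a head, the number of body atoms and the arity, and $*$ marks an unbounded parameter.

Work on query learning has removed these bounds one at a time. Following Angluin [2], Sakakibara [20] learned a class of EFSs with unbounded $m$. Sakamoto, Hirata and Arimura [21] extended his result to HEFS$(*,k,t,r)$. For *terminating* systems they also removed the bound on $t$, using entailment membership queries together with *dependency queries*, which reveal the call structure of the target. They asked whether the latter queries can be avoided. They also showed that, with ordinary membership queries, removing the bound on $k$ is as hard as learning DNF formulas.

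The bound on $k$ is a severe restriction. It excludes even context-free grammars with long rules. Normal forms do not help, because they introduce predicates about which the teacher knows nothing. Bounds of this kind persist in recent work on clause systems for graphs [23]. Without such a bound, Matsumoto and Shinohara [16] learn a single pattern in which each variable occurs boundedly often.

The same obstacle appears in first-order logic. Acyclic programs can be learned by means of least general generalizations [8,19], which do not exist for strings. The algorithms for recursive programs are exponential in the number of variables [6,14]; see the discussion in [15].

In the present paper, we determine which restrictions on variables make HEFSs learnable from entailment. The *profile* of a clause lists how often each variable occurs in its head. Let $\Lambda$ be any set of profiles closed under deleting occurrences, and fix a bound $r$ on the arity. Our main result, Theorem 17, is the following classification of the HEFSs with profiles in $\Lambda$.

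- The terminating ones are polynomial-time learnable iff $\Lambda$ omits at least one profile.
- For $r=1$, the same holds without termination.
- For $r\ge2$ and without termination, they are polynomial-time learnable iff $\Lambda$ bounds the number of distinct variables.

In particular, dependency queries are never needed for these terminating classes, which contains the answer to the question of [21] for entailment queries as a special case. Termination itself, however, becomes essential once the number of variables is unbounded. Fig. 1 shows some instances of the classification.

**Fig. 1.** Learnability from entailment for fixed arity $r$ and fixed $k,h\ge1$. "Not poly" is unconditional.

| Restriction on each head | Terminating, or $r=1$ | Arbitrary recursion, $r\ge2$ |
|---|---|---|
| at most $k$ variable occurrences | poly (Th12) | poly (Th12) |
| at most $h$ distinct variables | poly (Th12) | poly (Th12) |
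| no repeated variable | poly (Th12) | not poly (Th16) |
| repetition index at most $h$ | poly (Th12) | not poly (Th16) |
| none | not poly (Th15) | not poly (Th15) |

The learning algorithm faces two difficulties. First, two examples of one clause can be aligned in exponentially many ways. We contract each example until only polynomially many parses are relevant, and then apply the list technique of Angluin, Frazier and Pitt [4,11]. Second, the learner cannot saturate an example by its hypothesis as in [21], since matching is NP-complete even for patterns in which each variable occurs at most twice [10]. Our learner never searches for such matches. It builds a proof of the counterexample with the help of queries, and repairs the hypothesis whenever a step is missing.

## 2 Preliminaries

### 2.1 Hereditary elementary formal systems

A *signature* consists of a finite alphabet $\Sigma$ and a finite set $\Pi$ of predicate symbols. We write $p=\#\Pi$, and $r\ge1$ bounds the arities. Let $X$ be an infinite set of variables, and let $[d]=\{1,\dots,d\}$.

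A *pattern* is a nonempty string over $\Sigma\cup X$. A *substitution* replaces variables by patterns, and $\theta\sigma$ means $\theta$ followed by $\sigma$. An *atom* is $A=q(\mathbf u)$, where $q\in\Pi$ and $\mathbf u=arg(A)$ is a tuple of patterns. A *clause* $C=(A\leftarrow I)$ has a head $hd(C)=A$ and a finite set $bd(C)=I$ of body atoms. It is a *tautology* if $A\in I$. Its *size* $\|C\|$ is its number of symbols. The *width* of a tuple is the length of its longest component, and the width of $C$ is that of $arg(hd(C))$.

Let $At(\mathbf u)$ be the set of atoms whose arguments are all substrings of components of $\mathbf u$, and put $At(A)=At(arg(A))$. If $B\in At(\mathbf u)$, then $At(B)\subseteq At(\mathbf u)$ and $B\sigma\in At(\mathbf u\sigma)$. If $\mathbf u$ has at most $r$ components and width at most $n$, then $\#At(\mathbf u)\le p(rn^2)^r$.

A clause $C$ is *hereditary* if $bd(C)\subseteq At(hd(C))$. Every variable of such a clause occurs in its head. An *HEFS* is a finite set of hereditary clauses.

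The symbol $\models$ denotes first-order entailment with associative concatenation. A *derivation* from $I$ by $H$ is a finite sequence of atoms, each of which belongs to $I$ or is the head of an instance of a clause in $H$ whose body atoms occur earlier. The following fact is standard (cf. [21, Section 2.2]), and we use it without further mention.

**Lemma 1** For an HEFS $H$, we have $H\models A\leftarrow I$ iff $A$ has a derivation from $I$ by $H$. The derivation can be chosen inside $At(A)$.

**PROOF.** Derivations are sound. Conversely, the atoms derivable from $I$ form a model of $H$ on the semigroup $(\Sigma\cup X)^+$, in which the identity assignment satisfies $I$. So if $H\models A\leftarrow I$, then $A$ is derivable. By heredity, every atom that is actually used to derive $A$ lies in $At(A)$. □

### 2.2 Termination and profiles

The *dependency graph* of $H$ has an edge from $hd(C)\theta$ to $B\theta$ for all $C\in H$, $B\in bd(C)$ and substitutions $\theta$. We write $A>_HB$ if there is a nonempty path from $A$ to $B$. This relation is preserved by substitutions, and it implies $B\in At(A)$.

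**Definition 2** An HEFS is *terminating* if its dependency graph has no cycle. It is *weakly terminating* if, for all $C$, $B$ and $\theta$ as above, the edge from $hd(C)\theta$ to $B\theta$ lies on a cycle only when $arg(B)=arg(hd(C))$.

Our notion of termination agrees with that of [21], since every cycle has a ground instance and only finitely many atoms lie below a given atom. The clause $q(x,y)\leftarrow q(x,x)$ is not weakly terminating.

**Lemma 3**

1. Terminating HEFSs, and all HEFSs of arity at most one, are weakly terminating.
2. Let $H$ be weakly terminating and $A>_HB$. If $B\sigma=A\sigma$ or $B\sigma>_HA\sigma$ for some $\sigma$, then $arg(A)=arg(B)$.

**PROOF.** (1) The terminating case is vacuous. For arity at most one, the atoms on a cycle are all nullary or all have the same argument. In the latter case, the argument of $B$ is a substring of that of $hd(C)$, and the two have the same image under $\theta$. Since $\theta$ erases nothing, they are equal.

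(2) The substitution $\sigma$ maps a path from $A$ to $B$ into a closed walk. Hence every edge of the path comes from a body atom that has the same argument tuple as its head. □

**Definition 4** The *profile* of a hereditary clause is the multiset of the numbers of occurrences of its variables in its head. Its *repetition index* is the largest $h$ such that at least $h$ entries of the profile are at least $h$. The index of an HEFS is the largest index of its clauses. An *ideal* is a nonempty set $\Lambda$ of profiles that is closed under decreasing and deleting entries. HEFS$(\Lambda,r)$ is the class of HEFSs of arity at most $r$ whose clauses have profiles in $\Lambda$, and THEFS$(\Lambda,r)$ is its terminating part.

A clause has index at most $h$ iff at most $h$ variables occur more than $h$ times in its head. A head with no repeated variable is called *regular*, and has index at most one.

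### 2.3 Learning model

We use exact learning [3] from entailment [11]. The learner is given the signature of the target $H_*$ and has two kinds of queries.

- An *entailment membership query* EntMQ$(C)$ asks whether $H_*\models C$.
- An *entailment equivalence query* EntEQ$(H)$ takes an arbitrary HEFS $H$ over the signature. The answer is "yes" if $H$ and $H_*$ entail the same clauses. Otherwise it is a *counterexample*, that is, a clause entailed by exactly one of them.

A class is *polynomial-time learnable from entailment* if a deterministic learner always halts with an HEFS equivalent to $H_*$, and at every stage its time is polynomial in the sizes of the signature, the target and the longest counterexample so far.

A *language* equivalence query compares only the sets $\{w\in\Sigma^+\mid H\models q_0(w)\}$ for a distinguished predicate $q_0$, and returns a string as a counterexample.

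## 3 Learning HEFSs

Fix $h\ge1$ and a target $H_*$ with $m$ clauses, and write $>$ for $>_{H_*}$. We treat two cases together. In each case, at most $h$ variables of each target clause are called *heavy*, and the others are called *light*.

- **Case (A).** $H_*$ is weakly terminating and has index at most $h$. A variable is heavy if it occurs more than $h$ times in the head.
- **Case (B).** Each clause of $H_*$ has at most $h$ distinct variables. All of them are heavy.

### 3.1 Diagrams and placements

**Definition 5** A *diagram* is a pair $Z=(\mathbf u,I)$, where $\mathbf u$ is a tuple of at most $r$ patterns and $I\subseteq At(\mathbf u)$. Its *type* is the tuple of the lengths of the components of $\mathbf u$. Its *closure* is

$$cl(Z)=\{A\in At(\mathbf u)\mid H_*\models A\leftarrow I\}.$$

The diagram is *open* if $cl(Z)\ne I$.

The closure can be computed with $\#At(\mathbf u)$ EntMQs.

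Let $Z=(\mathbf u,I)$ and $Z'=(\mathbf v,J)$ have the same type. We write $Z\le Z'$ *via* $\rho$ if $\mathbf u\rho=\mathbf v$ and $I\rho\subseteq J$. Such a $\rho$ sends each variable of $\mathbf u$ to the single symbol at the same position of $\mathbf v$. Hence the relation $\le$ is easy to test.

For symbols $a$ and $b$, let $a\wedge b=a$ if $a=b\in\Sigma$, and otherwise let $a\wedge b$ be a new variable $x_{a,b}$. Extend $\wedge$ position by position to strings of equal length and to tuples of equal type, in the manner of Plotkin [18]. Let $\alpha$ and $\beta$ send $x_{a,b}$ to $a$ and $b$, respectively. The *product* of the two diagrams is

$$Z\wedge Z'=\bigl(\mathbf u\wedge\mathbf v,\ \{B\in At(\mathbf u\wedge\mathbf v)\mid B\alpha\in I,\ B\beta\in J\}\bigr).$$

It satisfies $Z\wedge Z'\le Z$ and $Z\wedge Z'\le Z'$.

**Definition 6** A *placement* $\gamma$ for a given type consists of a clause $C\in H_*$, a positive length $\lambda(x)$ for each variable $x$ of $C$, and a starting position in the tuple for each argument of $hd(C)$. A diagram $(\mathbf u,I)$ of this type *matches* $\gamma$ if there is a substitution $\theta$ such that

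- $|x\theta|=\lambda(x)$ for each variable $x$ of $C$,
- each argument of $hd(C\theta)$ occurs in $\mathbf u$ at its starting position, and
- $bd(C\theta)\subseteq I$.

It *violates* $\gamma$ if in addition $hd(C\theta)\notin I$. The placement is *tight* if $\lambda(x)=1$ for every light $x$. A diagram is *tight* if it is open and violates only tight placements.

The substitution $\theta$ is unique on the variables of $C$, since they all occur in the head. A diagram is open iff it violates some placement. For the nontrivial direction, derive an atom of $cl(Z)-I$ inside $At(\mathbf u)$, and consider the first step that leaves $I$.

**Lemma 7** The product $Z\wedge Z'$ matches $\gamma$ iff both $Z$ and $Z'$ match $\gamma$. It violates $\gamma$ iff both match $\gamma$ and at least one violates $\gamma$.

**PROOF.** If the product matches $\gamma$ by $\eta$, then the factors match it by $\eta\alpha$ and $\eta\beta$.

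Conversely, let the factors match $\gamma$ by $\theta$ and $\theta'$. Since $|x\theta|=|x\theta'|$, we can define $x\eta=x\theta\wedge x\theta'$. Then $\pi\eta=\pi\theta\wedge\pi\theta'$ for every pattern $\pi$ in $C$. Hence the arguments of $hd(C\eta)$ occur in $\mathbf u\wedge\mathbf v$ at the required positions. For every atom $B$ of $C$, the atom $B\eta$ therefore lies in $At(\mathbf u\wedge\mathbf v)$, and it belongs to the product iff $B\theta\in I$ and $B\theta'\in J$. Applying this to the body and to the head proves both statements. □

**Lemma 8** A strictly decreasing chain of diagrams of one type, of width at most $n$, has $O(pn^{2r})$ members for fixed $r$.

**PROOF.** The *features* of $(\mathbf u,I)$ are

- the pairs of positions that carry equal symbols,
- the positions that carry constants, and
- the tuples $(q,P_1,\dots,P_j)$ of a predicate symbol and intervals of positions that spell an atom of $I$.

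There are at most $(rn)^2+rn+p(rn^2)^r$ of them. If $Z\le Z'$ via $\rho$, then every feature of $Z$ is a feature of $Z'$. If the two sets of features are equal, then $\rho$ is a renaming of variables that maps the atoms of $Z$ onto those of $Z'$, and so $Z'\le Z$. Thus every strict decrease loses a feature. □

### 3.2 The Explain procedure

Suppose that $H_*\models A\leftarrow I$ and $A\notin I$. By deleting body atoms one at a time with EntMQs, we obtain an entailed clause $\min(A\leftarrow I)$ whose body is minimal under inclusion. Each remaining atom $B$ is needed to derive $A$, so $A>B$. In particular, this clause is hereditary. For a diagram $S=(\mathbf v,J)$, put

$$Rules(S)=\{\min(A\leftarrow J)\mid A\in cl(S)-J\}.$$

For each type, the learner keeps a list of diagrams, called *slots*. The lists are initially empty, and only the procedure in Fig. 2 changes them. The hypothesis $H$ is a global variable from which no clause is ever removed.

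```
Procedure Explain(Z)     /* Z = (u, I); L is the list for its type */
1  loop
2    if S ≤ Z via ρ and hd(Dρ) ∉ I for some S in L and D ∈ Rules(S)
         then return Dρ;
3    if some S in L satisfies S ≰ Z and S ∧ Z is open
4        then replace the first such S by S' := S ∧ Z
5        else append S' := Z to L;
6    H := H ∪ Rules(S');
```

**Fig. 2.** The procedure that supplies one proof step.

We call an execution of line 4 or line 5 an *update*. The invariant in the next proof is that of Angluin, Frazier and Pitt [4], with placements in the role of propositional clauses.

**Lemma 9** Suppose that Explain is called only on tight diagrams of width at most $n$. For fixed $r$, the total number of updates over all calls is $O(mpn^{h+4r})$. A call on $Z=(\mathbf u,I)$ returns an instance $A\leftarrow G$ of a clause in $H$ such that $G\subseteq I$, $A\in cl(Z)-I$, and $A>B$ for all $B\in G$.

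**PROOF.** We begin with a claim.

(Claim) Suppose that the test at line 2 fails, $Z$ violates $\gamma$, and a slot $S$ matches $\gamma$. Then $S$ passes the test at line 3.

(*Proof of the claim*) The product $S\wedge Z$ is open by Lemma 7. Suppose that $S=(\mathbf v,J)\le Z$ via $\rho$. Let $C$ be the clause of $\gamma$, and let $S$ match $\gamma$ by $\theta$. Then $Z$ matches $\gamma$ by $\theta\rho$, so $hd(C\theta\rho)\notin I$. It follows that $hd(C\theta)\in cl(S)-J$. The member of $Rules(S)$ with this head passes the test at line 2, a contradiction. (*End of the proof of the claim*)

Next we show that the updates preserve two invariants.

(i) Every slot is tight.

(ii) If a slot violates $\gamma$, then no earlier slot in its list matches $\gamma$.

If $Z$ is appended, then (i) holds by assumption and (ii) holds by the claim.

Suppose that $S$ is replaced by the open diagram $S\wedge Z$, and that $S\wedge Z$ violates $\gamma$. By Lemma 7, $S$ or $Z$ violates $\gamma$, so $\gamma$ is tight. If $S$ violates $\gamma$, then no earlier slot matches $\gamma$ by (ii). If $Z$ violates $\gamma$, then no earlier slot matches $\gamma$ by the claim, because $S$ was the first slot to pass line 3. Finally, $S\wedge Z$ matches only placements that $S$ matches, so (ii) remains true for the later slots.

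By (i) and (ii), the slots of one list violate pairwise disjoint nonempty sets of tight placements. Such a placement is determined by a clause, at most $h$ lengths in $[n]$, and at most $r$ positions. So a list has at most $mn^h(rn)^r$ slots. There are at most $(n+1)^r$ types. Each replacement strictly decreases its slot, since $S\le S\wedge Z$ would imply $S\le Z$. Lemma 8 now gives the bound on the number of updates.

In particular, every call returns. The properties of the returned clause follow from line 2 and the definition of $Rules$, since entailment and $>$ are preserved by $\rho$. □

### 3.3 The Shorten procedure

In Case (B), every open diagram is tight. In Case (A), we have to construct tight diagrams.

Let $(\mathbf u_0,I_0)$ be a diagram with closure $K$. Let $Q\subseteq K-I_0$ be a nonempty set of atoms that all have the same argument tuple $\mathbf u$. For every pair $(\mathbf v,\sigma)$ with $\mathbf v\sigma=\mathbf u$, define $Z_Q(\mathbf v,\sigma)=(\mathbf v,I_Q(\mathbf v,\sigma))$ by

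$$I_Q(\mathbf v,\sigma)=\{B\in At(\mathbf v)\mid B\sigma\in K\}-\{B\mid arg(B)=\mathbf v,\ B\sigma\in Q\}.$$

A *contraction* of $\mathbf v$ chooses a string $ab$ of two symbols and between $1$ and $h$ pairwise disjoint occurrences of it in $\mathbf v$. It replaces all the chosen occurrences by one new variable $z$. The result $\mathbf v'$ satisfies $\mathbf v'\tau=\mathbf v$ for $\tau=\{z:=ab\}$. A tuple of width at most $n$ has at most $(rn+1)^h$ contractions. The use of few occurrences to shorten an example by queries is in the spirit of [16].

The procedure Shorten$(Q)$ starts with $(\mathbf v,\sigma)=(\mathbf u,\mathrm{id})$. As long as some contraction makes $Z_Q(\mathbf v',\tau\sigma)$ open, it replaces $(\mathbf v,\sigma)$ by $(\mathbf v',\tau\sigma)$. Then it returns $(\mathbf v,\sigma)$. Each replacement reduces the total length of $\mathbf v$, so there are at most $rn$ replacements.

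**Lemma 10** Let $(\mathbf v,\sigma)$ be returned by Shorten$(Q)$ in Case (A). Then $Z=Z_Q(\mathbf v,\sigma)$ is tight. Moreover, every $A\in cl(Z)-I_Q(\mathbf v,\sigma)$ satisfies $arg(A)=\mathbf v$ and $A\sigma\in Q$.

**PROOF.** Derive an atom of $Q$ from $I_0$ inside $At(\mathbf u)$, and consider the first member of $Q$ in the derivation. It is the head of a target instance whose body lies in $(K\cap At(\mathbf u))-Q$. Hence the initial diagram is open, and therefore so is $Z$.

Let $A\in cl(Z)$. Applying $\sigma$ shows that $H_*\models A\sigma\leftarrow K$. Since $A\sigma\in At(\mathbf u)\subseteq At(\mathbf u_0)$ and $K$ is a closure, we have $A\sigma\in K$. The second statement now follows from the definition of $I_Q$.

Suppose that $Z$ violates a placement that is not tight, with clause $C$ and substitution $\theta$. By the second statement,

$$arg(hd(C\theta))=\mathbf v\quad\text{and}\quad hd(C\theta\sigma)\in Q.$$

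Some light variable $x$ has $x\theta=ab\,w$, where $a,b$ are symbols and $w$ may be empty. Let $\theta'$ agree with $\theta$ except that $x\theta'=zw$ for a new variable $z$. Since $x$ occurs between $1$ and $h$ times in $hd(C)$, the tuple $\mathbf v'=arg(hd(C\theta'))$ is a contraction of $\mathbf v$. With $\tau=\{z:=ab\}$ we have $C\theta'\tau=C\theta$.

The atom $hd(C\theta')$ has argument tuple $\mathbf v'$, and $\tau\sigma$ maps it into $Q$. So it is not in $I_Q(\mathbf v',\tau\sigma)$.

Now let $B\in bd(C)$. Then $B\theta'\in At(\mathbf v')$ and $B\theta'\tau\sigma=B\theta\sigma\in K$. If $arg(B\theta')=\mathbf v'$, then $arg(B\theta)=\mathbf v$, and so $B\theta\in I_Q(\mathbf v,\sigma)$ implies $B\theta\sigma\notin Q$. In all cases, $B\theta'\in I_Q(\mathbf v',\tau\sigma)$.

Thus $Z_Q(\mathbf v',\tau\sigma)$ is open, contrary to the stopping condition of Shorten. □

### 3.4 The correctness and the time complexity

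The learning algorithm is given in Fig. 3. For a counterexample $E$, it computes the set $K$ of the relevant consequences of $bd(E)$ under the target. It then enlarges the set $M$ of those that it has proved from $H$.

When a proof step relies on an unproved atom, the algorithm records this dependency in a graph $\Gamma$. This graph takes the place of the dependency queries. A *sink component* is a strongly connected component with no outgoing edge.

For line 11, fix an encoding of clauses by binary integers that can be decoded in polynomial time.

```
Procedure LEARN
1  H := ∅;  i := 0;
2  while EntEQ(H) returns a counterexample E do begin
3    u0 := arg(hd(E));  M := bd(E) ∩ At(u0);  K := cl((u0, M));
4    Γ := the graph on K with no edges;
5    while M ≠ K do begin
6      Case (A): Q := a sink component of Γ restricted to K − M;
7                (v, σ) := Shorten(Q);  D := Explain(Z_Q(v, σ))σ;
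8      Case (B): D := Explain((u0, M));
9      if bd(D) ⊆ M then add hd(D) to M
           else add to Γ the edges from hd(D) to the atoms of bd(D);
10   end;
11   i := i + 1;
     if i encodes a hereditary non-tautology C and EntMQ(C) = "yes"
         then H := H ∪ {min(C)};
12 end;
13 return H;
```

**Fig. 3.** The learning algorithm for Cases (A) and (B).

**Lemma 11** The loop at lines 5 to 10 calls Explain only on tight diagrams. It ends after at most $\#K+(\#K)^2$ iterations, and then $H\models E$.

**PROOF.** Let $I_0$ be the initial value of $M$. We maintain the following invariants.

- $I_0\subseteq M\subseteq K$.
- Every atom of $M$ is derivable from $I_0$ by $H$.
- Every edge $(A,B)$ of $\Gamma$ satisfies $A>B$.

In Case (B), the diagram $(\mathbf u_0,M)$ has closure $K$. It is open and hence tight. By Lemma 9, each iteration adds to $M$ an atom of $K-M$ that is derivable from $M$ by $H$.

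In Case (A), any two distinct atoms of $Q$ are related by $>$ in both directions. They have the same argument tuple by Lemma 3(2), so Lemma 10 applies. By Lemmas 9 and 10, we have $D=(A\leftarrow G)\sigma$, where

$$arg(A)=\mathbf v,\qquad A\sigma\in Q,\qquad G\subseteq I_Q(\mathbf v,\sigma),\qquad A>B\ \text{ for all }B\in G.$$

Moreover, $D$ is an instance of a clause in $H$, and all its atoms lie in $K$. So line 9 preserves the invariants.

We claim that $bd(D)\cap Q=\emptyset$. Suppose that $B\in G$ and $B\sigma\in Q$. Since $Q$ is strongly connected, $B\sigma=A\sigma$ or $B\sigma>A\sigma$. Lemma 3(2) gives $arg(B)=\mathbf v$. Then $B\notin I_Q(\mathbf v,\sigma)$, a contradiction.

Consequently, line 9 either enlarges $M$ or adds an edge from $Q$ to $(K-M)-Q$. Such an edge is new, because $Q$ is a sink component. This bounds the number of iterations.

In both cases, $H_*$ entails every clause ever added to $H$. Hence the counterexample satisfies $H_*\models E$, and $hd(E)\in K$. When $M=K$, we therefore have $H\models E$. □

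**Theorem 12** For all fixed $h,r\ge1$, the following classes of HEFSs of arity at most $r$ are polynomial-time learnable from entailment:

(A) the weakly terminating HEFSs of repetition index at most $h$;

(B) the HEFSs with at most $h$ distinct variables in each clause.

The learner makes $O(mpn^{h+4r})$ equivalence queries and runs in time $(mp)^{O(1)}n^{O(h+r)}$, where $n\ge2$ bounds the size of the counterexamples so far. With language equivalence queries in place of EntEQs, it identifies the target language within the same bounds.

**PROOF.** All diagrams have width at most $n$. When a counterexample $E$ arrives, $H\not\models E$. By Lemma 11, $H\models E$ at the end of the inner loop, so an update has occurred. Lemma 9 thus bounds the number of equivalence queries.

For each counterexample, there are $O(p^2n^{4r})$ calls of Shorten and Explain. A call of Shorten computes $O(n^{h+1})$ closures. Each iteration of Explain scans one list and then returns or makes an update. Products, closures, the sets $Rules(S)$ and the relation $\le$ are all computable in time $p^{O(1)}n^{O(r)}$. Line 11 takes time polynomial in $i$. The time bound follows.

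It remains to show that the learner halts even if the counterexamples grow without bound. After finitely many rounds, line 11 has examined every non-tautological clause of $H_*$. From then on, $H$ is equivalent to $H_*$.

With language equivalence queries, each counterexample $w$ is positive because $H_*\models H$. We use $E=(q_0(w)\leftarrow)$, and the argument is unchanged. □

Line 11 serves only to guarantee halting. If the target has no heavy variable in Case (A), then by Lemma 10 every diagram given to Explain has the type of a target head. Line 11 can then be omitted, and the number of equivalence queries is independent of $n$.

The learner never forces the teacher to give long counterexamples, since some clause of $H_*$ is a valid answer to every unsuccessful EntEQ. Its hypotheses may have a larger index than the target. They are terminating whenever the target is, because $>_H$ is contained in $>$.

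**Corollary 13** The following classes, written as HEFSs, are polynomial-time learnable from entailment.

1. The $\varepsilon$-free context-free grammars, with rules of arbitrary length.
2. The $\varepsilon$-free, non-deleting, cycle-free multiple context-free grammars [22] of bounded dimension, with rules of arbitrary rank. A rule may also copy each variable a bounded number of times.
3. The finite unions of patterns of bounded repetition index.
4. HEFS$(*,k,*,r)$ for fixed $k$ and $r$.

**PROOF.** The first three classes fall under (A) by Lemma 3(1), and the last falls under (B). □

## 4 Hardness Results for Learning HEFSs

In this section, we show that neither assumption in Theorem 12(A) can be dropped. Each construction is a family of short targets that depend on a secret. The targets share many consequences, which cannot be described briefly without the secret. Any other consequence is hard to guess.

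### 4.1 An adversary

The following argument is of the kind introduced by Angluin [3].

**Lemma 14** Let $(T_s)$ be a finite nonempty family of HEFSs, $V$ a set of clauses, and $\mathcal E\subseteq V$ a set of hereditary clauses of width at most $\ell$. Assume the following.

(L1) Every $T_s$ entails every clause in $V$.

(L2) Each clause $C\notin V$ is entailed by $T_s$ for at most a fraction $\delta\|C\|$ of the indices $s$.

(L3) Every HEFS $H\subseteq V$ that entails all of $\mathcal E$ has at least $N$ clauses.

Then every learner for the family takes at least $\min(N,1/\delta)$ steps on some $T_s$, against a teacher whose counterexamples are hereditary clauses of width at most $\ell$.

**PROOF.** The teacher answers "yes" to EntMQ$(C)$ iff $C\in V$.

Given EntEQ$(H)$ with $\#H<N$, let $H_0$ consist of the clauses of $H$ of width at most $\ell$. If some clause of $H_0$ is outside $V$, the teacher returns it. Otherwise, by (L3), it can return some $E\in\mathcal E$ with $H_0\not\models E$. Then $H\not\models E$ as well, since a wider clause has no instance with its head in $At(hd(E))$. We treat the final output as one more equivalence query.

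By (L1), all these answers are correct for $T_s$ unless $T_s$ entails a clause outside $V$ that the learner has written. If the learner stops in fewer than $\min(N,1/\delta)$ steps, these clauses have total size less than $1/\delta$. By (L2), some $T_s$ is then consistent with all the answers, and the output is wrong for it. □

Over a fixed signature, a hereditary clause of width $\ell$ has size polynomial in $\ell$. Over one unary predicate, its size is $O(\ell^3)$. Both constructions below use $\Sigma=\{0,1\}$ and a single predicate symbol $q$.

### 4.2 The repetition index must be bounded

**Theorem 15** For all $h,b\ge2$, there is a family of one-clause targets $\{q(\pi)\leftarrow\}$ with the following properties. Each $\pi$ has length $O(h^2b)$ and has $h$ variables, each occurring $h$ times. Learning the family from entailment takes at least $b^{h-1}/h$ steps, even when all counterexamples have size $O((h^2b)^3)$.

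**PROOF.** A secret is $s=(s_{ij})$, where $s_{ij}\in[b]$ for $i\in[h]$ and $j\in[h-1]$. Put $s_{ih}=hb-\sum_{j<h}s_{ij}$, and define

$$\beta_i=x_i0^{s_{i1}}x_i0^{s_{i2}}\cdots x_i0^{s_{ih}},\qquad \pi_s=\beta_11\beta_21\cdots\beta_h1,\qquad T_s=\{q(\pi_s)\leftarrow\}.$$

For a vector $c=(c_1,\dots,c_h)$ of positive integers, the substitution $x_i:=0^{c_i}$ maps every $\pi_s$ to the same string

$$w_c=0^{h(b+c_1)}1\cdots0^{h(b+c_h)}1.$$

Let $V$ consist of the tautologies and all clauses with a head $q(w_c)$. Let $\mathcal E=\{q(w_c)\leftarrow\ \mid c\in[b]^h\}$ and $\ell=3h^2b$.

Condition (L1) is immediate. Tautologies derive nothing new, and the other clauses of $V$ have ground heads. Hence each member of $\mathcal E$ needs its own clause, and (L3) holds with $N=b^h$.

For (L2), let $C\notin V$ have head $q(\tau)$, and suppose that $T_s\models C$. Then $\tau=\pi_s\theta$ for some $\theta$, and there is a least $i$ with $x_i\theta\notin0^+$. The string $\beta_i\theta$ begins immediately after the $(i-1)$-th occurrence of $1$ in $\tau$, or at the start of $\tau$ if $i=1$. So $\tau$, $i$ and $|x_i\theta|$ determine $x_i\theta$.

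Let $e$ be the number of leading zeros of $x_i\theta$. For $j<h$, the $j$-th copy of $x_i\theta$ in $\beta_i\theta$ is followed by exactly $s_{ij}+e$ zeros and then by another symbol. Thus $s_{i1},\dots,s_{i,h-1}$ are determined in turn.

There are at most $h|\tau|$ choices for the pair $(i,|x_i\theta|)$, and each is compatible with at most a fraction $b^{1-h}$ of the secrets. Hence (L2) holds with $\delta=hb^{1-h}$, and Lemma 14 applies. □

For fixed $h$ and growing $b$, the lower bound is $\Omega(n^{(h-1)/3})$, where $n$ bounds the sizes of the target and the counterexamples. So the linear dependence of the exponent on $h$ is optimal in both cases of Theorem 12.

For $b=2$ and growing $h$, we see that HEFS$(1,*,0,1)$ is not polynomial-time learnable from entailment. Dependency queries do not help here, because the targets have no body atoms.

### 4.3 Termination cannot be dropped

**Theorem 16** For every $d\ge2$, there is a family of HEFSs of size $O(d^3)$, each consisting of four clauses with regular heads over one binary predicate, with the following property. Learning the family from entailment takes at least $2^d-1$ steps, even when all counterexamples have size polynomial in $d$.

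**PROOF.** Let $w=01(0001)^{d^2}0$. For $i\in[d]$, let $a_i$ be the prefix of $w$ of length $i$. A secret is a tuple $s=(s_1,\dots,s_d)$ of nonempty subsets of $[d]$. With distinct variables $z_{ij}$ and $y_{ij}$, put

$$\beta_{ij}=\begin{cases}z_{ij}y_{ij}&\text{if }j\in s_i,\\ 000&\text{otherwise,}\end{cases}\qquad\pi_s=01\,\beta_{11}1\,\beta_{12}1\cdots\beta_{dd}1\,0.$$

The target $T_s$ consists of the clauses

$$\begin{aligned}
&(1)\quad q(w,\pi_s)\leftarrow\{q(a_i,y_{ij})\mid i\in[d],\ j\in s_i\},\\
&(2)\quad q(w,y)\leftarrow q(w,w),\\
&(3)\quad q(w,x11x')\leftarrow,\\
&(4)\quad q(w,x_01x_11\cdots1x_{d^2+2})\leftarrow.
\end{aligned}$$

These clauses are hereditary and have regular heads. They never derive an atom whose first argument is some $a_i$.

Call a pattern $\tau$ *malformed* if $q(w,\tau)$ is an instance of the head of (3) or (4). The string $w$ is not malformed, since it has exactly $d^2+1$ ones and no two of them are adjacent.

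Every instance $\tau=\pi_s\theta$ begins and ends with $0$. If it has more than $d^2+1$ ones, then it is malformed: by (3) if two ones are adjacent, and by (4) otherwise. This gives the following observation.

($*$) If $\tau=\pi_s\theta$ is not malformed, then the strings $\beta_{ij}\theta$ are, in order, the segments of $\tau$ between consecutive ones.

Call a set $I$ of atoms *full* if, for every $i$, it contains $q(a_i,0)$ or $q(a_i,00)$. Let $V$ consist of the tautologies and the clauses $q(w,\tau)\leftarrow I$ for which $\tau$ is malformed, or $q(w,w)\in I$, or $I$ is full. Let $\ell=|w|$, and let $\mathcal E$ consist of the clauses

$$E_c=\bigl(q(w,w)\leftarrow q(a_1,0^{c_1}),\dots,q(a_d,0^{c_d})\bigr),\qquad c\in\{1,2\}^d.$$

*Condition (L1).* Suppose that $I$ is full. For each $i$, choose $c_i\in\{1,2\}$ with $q(a_i,0^{c_i})\in I$. Under $y_{ij}:=0^{c_i}$ and $z_{ij}:=0^{3-c_i}$, clause (1) derives $q(w,w)$. Then (2) derives every $q(w,\tau)$. The other members of $V$ are tautologies or follow directly from (2), (3) or (4).

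*Condition (L2).* Suppose that $C\notin V$ and $T_s\models C$. Then $C=(q(w,\tau)\leftarrow I)$, where $\tau$ is not malformed, $q(w,w)\notin I$, and $I$ is not full. Let $i$ be the least index for which $I$ contains neither $q(a_i,0)$ nor $q(a_i,00)$. This index depends only on $C$.

Consider an instance of (1), under a substitution $\theta$, whose body is contained in $I$. For $j\in s_i$ we have $y_{ij}\theta\notin\{0,00\}$, and so $\beta_{ij}\theta\ne000$. Therefore

$$s_i=\{j\mid\beta_{ij}\theta\ne000\}.\tag{$**$}$$

Since $s_i\ne\emptyset$, ($*$) and ($**$) show that $\pi_s\theta\ne w$. Hence $q(w,w)$ is not derivable from $I$, and clause (2) is never applicable.

It follows that $q(w,\tau)$ is derived by an instance of (1) whose body is contained in $I$. By ($*$) and ($**$), the clause $C$ determines $s_i$. So (L2) holds with $\delta=1/(2^d-1)$.

*Condition (L3).* Let $H\subseteq V$ entail $E_c$, and take a shortest derivation of $q(w,w)$ from $bd(E_c)$. It uses no tautology, so each of its atoms outside $bd(E_c)$ has first argument $w$. The last step uses an instance of some clause $q(w,\tau)\leftarrow I$ of $H$.

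The pattern $\tau$ is not malformed, because its instance $w$ is not. Also $q(w,w)\notin I$, because the derivation is shortest. Hence $I$ is full. The ground atoms of $I$ that witness this must belong to $bd(E_c)$, so the clause determines $c$. Thus (L3) holds with $N=2^d$.

The theorem now follows from Lemma 14. □

### 4.4 The classification

**Theorem 17** Let $\Lambda$ be an ideal of profiles and let $r\ge1$.

1. THEFS$(\Lambda,r)$ is polynomial-time learnable from entailment iff $\Lambda$ is not the set of all profiles.
2. HEFS$(\Lambda,1)$ is polynomial-time learnable from entailment iff $\Lambda$ is not the set of all profiles.
3. For $r\ge2$, HEFS$(\Lambda,r)$ is polynomial-time learnable from entailment iff the profiles in $\Lambda$ have a bounded number of entries.

**PROOF.** Suppose that $\Lambda$ omits a profile. For some $h\ge1$, that profile can be obtained by decreasing and deleting entries from the square profile, which has $h+1$ entries equal to $h+1$. So $\Lambda$ omits this square, and hence every profile of index greater than $h$. Lemma 3(1) and Theorem 12(A) give the positive parts of (1) and (2).

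If $\Lambda$ contains all profiles, then both classes contain the targets of Theorem 15 for $b=2$ and every $h$. This gives the negative parts.

For (3), the bounded case is Theorem 12(B). In the unbounded case, $\Lambda$ contains the profile $(1,\dots,1)$ of every length, and so the class contains the targets of Theorem 16. □

### 4.5 Representation-independent hardness

Theorems 15 and 16 concern learners whose hypotheses are HEFSs. We finally show that another representation is unlikely to help. We use prediction with membership queries [5], where the examples are clauses labeled by entailment and the membership queries are EntMQs.

DNF formulas are not polynomial-time predictable with membership queries if there exist non-uniform one-way functions and local pseudorandom generators of polynomial stretch [5,9]. For unions of patterns, the next theorem strengthens [21, Theorem 47] from ordinary membership queries to EntMQs. As in that proof, each term of the formula becomes a clause.

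**Theorem 18** If DNF formulas are not polynomial-time predictable with membership queries, then neither HEFS$(*,*,0,1)$ nor the class of HEFSs of arity two with regular heads is polynomial-time predictable with EntMQs.

**PROOF.** Let $f$ be the unknown DNF formula, with no contradictory term, and let $\varepsilon$ be the required error. Write the two truth values as $1$ and $2$. By adding dummy variables, which are set to $1$ in the examples, we may assume that the number $d$ of variables exceeds the size bound, $1/\varepsilon$, and any given constant. For each secret $s$, we define a target $T_{s,f}$ of size polynomial in $d$.

*The first class.* Use Theorem 15 with $h=d$ and $b=2$. For each term of $f$, include the instance of $q(\pi_s)\leftarrow$ that sets $x_i:=0^e$ whenever the term requires the $i$-th variable to have value $e$. For each $i$, also include the instance under $x_i:=00x_i$.

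Counting ones shows that $\pi_s\theta=w_c$ forces $x_i\theta=0^{c_i}$ for all $i$. Hence $q(w_c)$ is entailed iff some $c_i\ge3$, or $c\in\{1,2\}^d$ satisfies $f$. An assignment $c$ is translated into the example $q(w_c)\leftarrow$.

*The second class.* Use Theorem 16, and replace clause (1) by several copies with additional body atoms. For each term, one copy receives $q(a_i,0^e)$ whenever the term requires the $i$-th variable to have value $e$. For each $i$, another copy receives both $q(a_i,0)$ and $q(a_i,00)$.

Consider a clause that belongs to $V$ only because its body $I$ is full. If $I$ contains both atoms for some $i$, the clause is entailed. Otherwise $I$ specifies one assignment $c$. If $c$ satisfies $f$, the clause is entailed as in (L1). If not, no copy of (1) is applicable and the clause is not entailed. All other clauses of $V$ remain entailed. An assignment $c$ is translated into the example $E_c$.

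*The simulation.* In both cases, the translation preserves labels, and membership in $V$ is decidable in polynomial time. A query in $V$ can be answered with at most one membership query to $f$. We run the assumed predictor with error bound $\varepsilon/2$, stop it at its polynomial time bound, and answer "no" to every query outside $V$.

This simulation does not depend on $s$. Since $T_s\models T_{s,f}$, condition (L2) shows that, for a uniformly random $s$, some answer is wrong for $T_{s,f}$ with probability at most $d^{O(1)}2^{-d}\le\varepsilon/2$. Averaging over $s$, we conclude that the simulation predicts $f$ with error at most $\varepsilon$. □

## 5 Conclusion

We classified the learnability from entailment of the HEFSs of bounded arity under every downward closed restriction on the multiplicities of variables. For terminating systems and for unary systems, the deciding parameter is the repetition index, and the exponent of the running time grows linearly with it. With binary predicates and arbitrary recursion, the deciding parameter is the number of distinct variables. No dependency query is needed in any of the learnable cases.

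Two problems remain. Our hypotheses may have a larger repetition index than the target, and we do not know whether the index can be preserved in polynomial time. Also, the targets of Theorem 16 have long bodies. The learnability of non-terminating HEFSs with regular heads and a bounded number of body atoms is left open.
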